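# The Worst-Case Rate of Privacy-Preserving Push-Sum: The Directed Ring Is the Slowest Fixed Graph When $N\varepsilon$ Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-sum with time-varying coupling weights underlies privacy-preserving average consensus on directed graphs. For a strongly connected graph with $N$ nodes, whose edge weights and self-weights are at least $\varepsilon$, Gao and Wang guaranteed a convergence rate $\gamma$ with $1-\gamma\approx\varepsilon^{N-1}/(N-1)$. In this paper, for $N\ge4$ and $\varepsilon<1/2$, we prove a rate with $1-\gamma\ge\theta\varepsilon^{\lfloor N/2\rfloor}(1-\varepsilon)/(1+\varepsilon)$, where $\theta=1$ for odd $N$ and $\theta=2$ for even $N$. We also compute the exact worst-case rate $\gamma_N$ of the directed ring. Our main result is that no fixed strongly connected graph is slower than the ring if $N\le5$ or $\varepsilon\le c/N$, where $c>0$ is a small absolute constant. In this range $\gamma_N$ is the best possible rate in Gao and Wang's theorem. For switching strongly connected graphs, our general bound is attained when $N$ is odd and $\varepsilon\le1/N$, and its gap $1-\gamma$ is optimal up to a factor $1+O(\varepsilon)$ when $\varepsilon\le1/4$.

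## I. Introduction

Average consensus lets the nodes of a network compute the mean of their initial values by talking only to their neighbors. It is used in estimation, load balancing and distributed optimization. On unbalanced directed graphs the standard method is push-sum [3].

Ordinary push-sum discloses each node's initial value to its out-neighbors. Gao and Wang [1] prevent this by drawing new coupling weights at every iteration. After an initial masking phase, the weights need only sum to one at each sender and exceed a threshold $\varepsilon$. A convergence guarantee should therefore cover every such sequence of weights. Theorem 1 of [1], which builds on [4], gives the rate $\gamma=(1-\varepsilon^{N-1})^{1/(N-1)}$. The later version [2] gives a bound of the same form for time-varying graphs. We call $1-\gamma$ the *gap*.

Two known methods improve this estimate. Angeli and Bliman [5] compare the dynamics with a matrix whose order is the depth of a persistent spanning tree. The depth can be $N-1$, which gives a gap of about $\varepsilon^{N-1}$. The classical scrambling argument [6], [7] needs only $m=\lfloor N/2\rfloor$ steps and gives the rate $(1-\varepsilon^m)^{1/m}$, a gap of about $\varepsilon^m/m$. The exponent $\lfloor N/2\rfloor$ also appears in Chazelle's lower bound for undirected averaging systems [8]. Recent work treats seminorm bounds for matrix products [9], spectral gaps of a single matrix [10], and push-sum under stochastic models of the weights [11]. However, to our knowledge neither the best rate for given $N$ and $\varepsilon$ nor the graph attaining it has been identified.

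In this paper, we identify both when $N\varepsilon$ is below an absolute constant. For $N\ge4$ and $\varepsilon<1/2$, we give a rate valid on all strongly connected graphs (Theorem 1) and the exact worst-case rate of the directed ring (Theorem 2). The two gaps differ by a factor of at most $2$ throughout the range $\varepsilon<1/N$ suggested in [2]. We then prove that the ring is the slowest fixed graph if $N\le5$ or $\varepsilon\le c/N$ (Theorem 3). We do not compute $c$, and we leave this last statement open for larger $\varepsilon$. Theorem 4 gives lower bounds for switching graphs. The algorithm is not modified, so the privacy results of [1] are unaffected.

## II. Preliminaries

### A. Graph Theory

Throughout, $N\ge4$, $0<\varepsilon<1/2$, and

$$
m=\lfloor N/2\rfloor,\qquad
\theta=\begin{cases}1,&N\text{ odd},\\ 2,&N\text{ even},\end{cases}
\qquad \omega=\theta\varepsilon^m .
$$

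Constants in $O(\cdot)$ are absolute.

Graphs are directed and strongly connected, with node set $\mathcal V$ of size $N$ and no self edges. The set $\mathcal N_i$ consists of $i$ and its out-neighbors. A node is *bare* if it has exactly one out-neighbor. We write $d(a,b)$ for the directed distance and $B(a,k)=\{i:d(a,i)\le k\}$. By strong connectivity, $B(a,k)$ grows strictly with $k$ until it equals $\mathcal V$. The *directed ring* has node set $\mathbb Z_N$ and edges $i\to i+1$.

A *cell* of the pair $(a,b)$ is an element of $\mathcal N_a\times\mathcal N_b$. Two cells are *disjoint* if they differ in both coordinates.

**Definition 1.** A column stochastic matrix $P=[p_{ji}]$ is *admissible* for a graph if $p_{ji}\ge\varepsilon$ for $j\in\mathcal N_i$ and $p_{ji}=0$ otherwise.

### B. The Privacy-Preserving Push-Sum Algorithm

Let $\alpha$ be the average of the initial values $x_i^0$. In matrix form, the algorithm of [1] is as follows.

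---

**Algorithm 1** (Gao and Wang)

1. Set $\mathbf s(0)=[x_1^0,\dots,x_N^0]^T$ and $\mathbf w(0)=\mathbf 1$.
2. For $k\le K$, multiply $\mathbf s(k)$ by a real matrix with unit column sums, supported on the edges and the diagonal. Leave $\mathbf w(k)$ unchanged.
3. For $k=K+1+t$ with $t\ge0$, multiply both $\mathbf s(k)$ and $\mathbf w(k)$ by an admissible matrix $P_t$.
4. The estimate of node $i$ is $\pi_i(k)=s_i(k)/w_i(k)$.

---

The algorithm *converges at rate $\gamma$* if $\|\boldsymbol\pi(k)-\alpha\mathbf 1\|\le C\gamma^k$ for some $C$ and all $k$. The masking phase affects only $C$, so we study

$$
E(t)=\|\boldsymbol\pi(K+1+t)-\alpha\mathbf 1\|.
$$

Put $\Phi(t,s)=P_{t-1}\cdots P_s$, with $\Phi(s,s)=I$. The vector $\mathbf z=\mathbf s(K+1)-\alpha\mathbf 1$ has zero sum, and

$$
\mathbf s(K+1+t)-\alpha\,\mathbf w(K+1+t)=\Phi(t,0)\,\mathbf z. \tag{1}
$$

In [1] the weights exceed $\varepsilon$ strictly. This does not change the optimal rate on fixed graphs, because our examples can be built with any slightly larger threshold and their rates are continuous in $\varepsilon$.

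### C. Coefficient of Ergodicity

Let $\delta_a$ be the $a$th basis vector. For a column stochastic matrix $\Phi$, define

$$
\tau(\Phi)=\max_{a,b}\tfrac12\|\Phi(\delta_a-\delta_b)\|_1 .
$$

It is standard [12] that $\tau$ is submultiplicative and that $\|\Phi\mathbf z\|_1\le\tau(\Phi)\|\mathbf z\|_1$ when $\mathbf z$ has zero sum. For a fixed graph $\mathcal G$, let $\tau_t$ be the maximum of $\tau$ over products of $t$ admissible matrices. The *worst-case rate* of $\mathcal G$ is the joint spectral radius

$$
\rho(\mathcal G)=\lim_{t\to\infty}\tau_t^{1/t}=\inf_{t\ge1}\tau_t^{1/t}.
$$

**Lemma 1.** Let each $P_t$ be admissible for some strongly connected graph.

(a) $E(t)\le\varepsilon^{1-N}\|\mathbf z\|_1\,\tau(\Phi(t,0))$.

(b) Suppose that $P_t^T\mathbf f_{t+1}=\mu\mathbf f_t$ for all $t$, where $\mu>0$, the vectors $\mathbf f_t$ are bounded, and $\mathbf f_0$ is not a multiple of $\mathbf 1$. Then some execution with these matrices has $E(t)\ge C'\mu^t$ for all $t$, with $C'>0$.

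*Proof:* Every entry of a product of $N-1$ consecutive matrices is at least $\varepsilon^{N-1}$. The same holds for the diagonal entries of shorter products. Since $\sum_iw_i(k)=N$, we get $\varepsilon^{N-1}\le w_i(k)\le N$. Part (a) now follows from (1).

For (b), choose invertible masking matrices, so that every zero-sum $\mathbf z$ arises from some initial values. Take $\mathbf z$ with $\mathbf f_0^T\mathbf z\ne0$. Then $\mathbf f_t^T\Phi(t,0)\mathbf z=\mu^t\mathbf f_0^T\mathbf z$, and (1) gives the claim. ∎

We also need a coupling inequality. Fix $t$ and put $\Delta_s(a,b)=\frac12\|\Phi(t,s)(\delta_a-\delta_b)\|_1$. Choose $n\in\{1,2\}$ cells $(a_j,b_j)$ of $(a,b)$ in the graph of $P_s$, disjoint if $n=2$. Then $P_s(\delta_a-\delta_b)$ is a convex combination of the vectors $\delta_{a'}-\delta_{b'}$ over the cells, with weight at least $\varepsilon$ on each chosen cell. Hence

$$
\Delta_s(a,b)\le\varepsilon\sum_{j=1}^n\Delta_{s+1}(a_j,b_j)+(1-n\varepsilon)\max_{\mathcal N_a\times\mathcal N_b}\Delta_{s+1}. \tag{2}
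$$

## III. The Worst-Case Rate and Its Analysis

In this section we define two rates. We show that one is always valid and that the other is exact on the ring. We then compare the ring with all other fixed graphs.

### A. Two Comparison Systems

Consider the eigenvalue problem in $F_0,\dots,F_{m-1}$, with $F_m=0$:

$$
\begin{aligned}
\gamma F_0&=(1-\theta\varepsilon)F_0+\theta\varepsilon F_1,\\
\gamma F_k&=(1-\varepsilon)F_{k-1}+\varepsilon F_{k+1},\qquad 1\le k\le m-1 .
\end{aligned} \tag{3}
$$

Consider also its variant, with $\bar F_m=0$:

$$
\begin{aligned}
\gamma\bar F_0&=(1-\theta\varepsilon)\bar F_0+\theta\varepsilon\bar F_1,\\
\gamma\bar F_k&=(1-\varepsilon)\bar F_0+\varepsilon\bar F_{k+1},\qquad 1\le k\le m-1 .
\end{aligned} \tag{4}
$$

Both $m\times m$ matrices are irreducible and substochastic, with a last row of sum less than one. Let $\gamma_N,\bar\gamma_N\in(0,1)$ be their Perron roots. Let $F,\bar F$ be the positive eigenvectors with $F_0=\bar F_0=1$. For $N\le5$ the two systems coincide. For $\theta=1$, (4) is a comparison matrix of [5], with the tree depth replaced by $m$.

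**Lemma 2.** The sequences $F$ and $\bar F$ are decreasing, and

$$
\frac{1-\varepsilon}{1+\varepsilon}\,\omega\le1-\bar\gamma_N\le1-\gamma_N\le\frac{\omega}{(1-\varepsilon)^{m-2}}. \tag{5}
$$

If $m\ge3$ and $\varepsilon\le1/3$, then

$$
1-\gamma_N\le\frac{\omega}{(1-\varepsilon)^{m-2}(1+\theta\varepsilon)}. \tag{6}
$$

*Proof:* See the Appendix. ∎

### B. Convergence Analysis

**Theorem 1.** Let each $P_t$ be admissible for a strongly connected graph, which may depend on $t$. Then $\tau(\Phi(t,0))\le2\bar\gamma_N^{\,t}$. Hence Algorithm 1 converges at rate $\bar\gamma_N$, with

$$
E(t)\le2\varepsilon^{1-N}\|\mathbf z\|_1\,\bar\gamma_N^{\,t}.
$$

*Proof:* Let $B_s(a,k)$ be the set of nodes reachable from $a$ during steps $s,\dots,s+k-1$, where at each step one may wait or follow an edge of the current graph. It has at least $\min(k+1,N)$ elements. Let $\kappa_s(a,b)$ be the least $k$ for which $B_s(a,k)$ meets $B_s(b,k)$. Then $\kappa_s\le m$, because $2(m+1)>N$. If $\kappa_s(a,b)=k\ge1$, some cell of $(a,b)$ has $\kappa_{s+1}\le k-1$.

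For even $N$, every pair has two disjoint cells with $\kappa_{s+1}\le m-1$. Otherwise all such cells share one coordinate, say the first. Then some $a''\in\mathcal N_a$ occurs in none of them, so $B_{s+1}(a'',m-1)$ is disjoint from $B_s(b,m)$. These sets have at least $m$ and $m+1$ elements, which is impossible.

We prove by downward induction on $s$ that

$$
\Delta_s(a,b)\le\bar\gamma_N^{\,t-s}\,\bar F_{m-\kappa_s(a,b)}/\bar F_{m-1}.
$$

This is clear if $a=b$ or $s=t$. If $1\le\kappa_s(a,b)<m$, apply (2) with one cell that lowers $\kappa$, then use the monotonicity of $\bar F$ and the second line of (4). If $\kappa_s(a,b)=m$, apply (2) with $\theta$ such cells and use the first line of (4).

Finally, $\bar F_{m-1}=(1-\varepsilon)/\bar\gamma_N\ge1/2$, and Lemma 1(a) applies. ∎

**Remark 1.** The proof bounds the last term of (2) by its maximum over all pairs, so additional nonnegative entries in $P_t$ are harmless. Suppose that only the union of every $T$ consecutive graphs is strongly connected, as in [2]. Applying the proof to blocks of $T$ matrices shows that the products contract at rate $\bar\gamma_N(\varepsilon^T)^{1/T}$. The corresponding rate in [2] is $(1-\varepsilon^{T(N-1)})^{1/(T(N-1))}$.

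### C. The Directed Ring

The slowest weights on the ring form a wave that travels half a node per iteration. Moving waves of weights, and a correspondence between inhomogeneous walks on a path and walks on a circle, were used for other chains by Saloff-Coste and Zúñiga [13], [14].

**Theorem 2.** The directed ring has worst-case rate $\gamma_N$. On the ring, Algorithm 1 converges at rate $\gamma_N$ for all admissible weights, and some execution has $E(t)\ge C'\gamma_N^{\,t}$ with $C'>0$.

*Proof:* Let $a$ and $b$ have circular distance $n\le m$, say $b=a+n$. We claim that

$$
\Delta_s(a,b)\le\gamma_N^{\,t-s}F_{m-n}/F_{m-1}.
$$

For $n\ge1$, the cell $(a+1,b)$ has circular distance $n-1$, and every cell has circular distance at most $\min(n+1,m)$. If $N$ is even and $n=m$, the disjoint cell $(a,b+1)$ also has circular distance $m-1$. The claim follows from (2) and (3) by downward induction on $s$. Lemma 1(a) gives the upper bound.

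For the lower bound, set $x_0=x_1=1$ and define $x_2,\dots,x_{m+1}$ by

$$
\gamma_Nx_j=(1-\varepsilon)x_{j-1}+\varepsilon x_{j+1},\qquad 1\le j\le m .
$$

For $0\le k\le m$, consider $x_{k+1}$ if $N$ is odd and $(x_k+x_{k+1})/2$ if $N$ is even. This sequence starts at $1$ and satisfies the recursions (3), so it equals $F_k$. Thus $F_m=0$ gives $x_{m+1}=0$ for odd $N$ and $x_{m+1}=-x_m$ for even $N$.

We can therefore extend $x$ consistently to $0\le j\le N+1$ by $x_{N+1-j}=-x_j$, and then to $\mathbb Z$ by $x_{j+N}=-x_j$. Define an $N$-periodic sequence $\beta$ by

$$
\beta_j=\varepsilon,\qquad \beta_{N+1-j}=1-\varepsilon\qquad(1\le j\le m),
$$

with $\beta_{m+1}=1/2$ when $N$ is odd. Then

$$
\gamma_Nx_j=\beta_jx_{j+1}+(1-\beta_j)x_{j-1}\qquad\text{for all }j\in\mathbb Z .
$$

At step $t$, let node $i$ send the fraction $\beta_{2i-t}$ to node $i+1$ and keep the rest. Put $\mathbf f_t(i)=x_{2i-t}$, which is well defined on $\mathbb Z_N$ because $x$ has period $2N$. The last identity says that $P_t^T\mathbf f_{t+1}=\gamma_N\mathbf f_t$. Since $x_0=1$ and $x_N=x_{N+1}=-1$, the vector $\mathbf f_0$ is not constant. Lemma 1(b) completes the proof. ∎

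By (5), the gaps in Theorems 1 and 2 differ by a factor of at most $(1-\varepsilon)^{-m}$, which is at most $2$ when $\varepsilon\le1/N$. We next remove this factor when $N\varepsilon$ is small.

### D. Optimality Analysis

Fix a graph $\mathcal G$ and put $g=1-\gamma_N$. The first lemma provides an infinite trajectory whose average contraction never exceeds $g$.

**Lemma 3.** Suppose that $\rho(\mathcal G)\ge\gamma_N$. Then for $t\ge0$ there are admissible matrices $P_t$, vectors $u_t,v_t\ge0$, and numbers $\ell_t,\ell_t'\ge0$ with $e_t=\ell_t+\ell_t'\le1$, such that

$$
\begin{gathered}
u_t+v_t=\mathbf 1,\qquad \min u_t=\min v_t=0,\\
P_t^Tu_{t+1}\le u_t+\ell_t\mathbf 1,\qquad P_t^Tv_{t+1}\le v_t+\ell_t'\mathbf 1,\\
\varphi_t:=tg-\sum_{s<t}e_s\ge0 .
\end{gathered} \tag{7}
$$

*Proof:* See the Appendix. ∎

We will follow a pair of nodes at which $u_t$ and $v_t$ nearly vanish. Such pairs are described by the following notions.

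**Definition 2.** Fix admissible matrices $P_t$ for $\mathcal G$. A pair $(a,b)$ is

- *far* if $B(a,m-1)\cap B(b,m-1)=\emptyset$;
- *split* if $B(a,p-1)\cap B(b,q-1)=\emptyset$ for some $p,q$ with $\{p,q\}=\{m,N-m\}$;
- *separated at time $t$* if $\sum_j\min(\Phi_{ja},\Phi_{jb})\le7N\omega$ for $\Phi=\Phi(t+k,t)$ and all $k\le N$.

If $N\varepsilon<1/14$, every separated pair is far. Indeed, for a pair that is not far, the sum with $k=m-1$ is at least $\varepsilon^{m-1}>7N\omega$.

On the ring, a split pair can circulate forever. The next lemma limits the movement of a pair on every other graph.

**Lemma 4.** Let $N\ge6$ and $N\varepsilon<1/14$, and suppose that $\mathcal G$ is not the directed ring. Consider pairs $(a_t,b_t)$ for $0\le t<T$, and cells $(a_t^*,b_t^*)$ of $(a_{t-1},b_{t-1})$ for $1\le t<T$. Assume that $(a_t,b_t)$, $(a_t^*,b_t)$ and $(a_t,b_t^*)$ are separated at time $t$ whenever they are defined. Let

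- $M$ count the times with $(a_t,b_t)\ne(a_{t-1},b_{t-1})$;
- $R$ count the times with $(a_t,b_t)\ne(a_t^*,b_t^*)$;
- $X$ count the times at which $(a_t,b_t)$ is not split.

Then $M=O(N+R+X)$.

*Proof:* See the Appendix. ∎

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Suppose that $N\in\{4,5\}$, or that $N\ge6$ and $\varepsilon\le c/N$. Then Algorithm 1 converges at rate $\gamma_N$ on every fixed strongly connected graph with $N$ nodes, for all admissible weights. No smaller rate has this property. In the case $N\ge6$, every such graph other than the directed ring satisfies $\rho(\mathcal G)<\gamma_N$.

*Proof:* For $N\le5$ we have $\gamma_N=\bar\gamma_N$, so Theorems 1 and 2 suffice. Let $N\ge6$ and $\eta=N\varepsilon\le c$, with $c$ sufficiently small. By Theorem 2 and Lemma 1(a), only the last assertion needs proof.

Suppose that $\mathcal G$ is not the ring and that $\rho(\mathcal G)\ge\gamma_N$. Take the trajectory of Lemma 3. By (5), $g\le2\omega$. We will show that the trajectory contracts faster than $g$ while the tracked pair stays in place. Lemma 4 then shows that the pair moves too rarely to compensate.

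*Step 1: basic inequalities.* For a scalar sequence, write $\hat\ell_t=\sum_{s\ge0}(2\varepsilon)^s\ell_{t+s}$. Since $e_t=g+\varphi_t-\varphi_{t+1}$ and $0\le\varphi_t\le tg$, telescoping gives

$$
\sum_{t<T}\hat e_t=\frac{Tg}{1-2\varepsilon}+\hat\varphi_0-\hat\varphi_T
\le\frac{Tg}{1-2\varepsilon}-\varphi_T+O(\varepsilon)\omega . \tag{8}
$$

Put $U_t=u_t+\hat\ell_t\mathbf 1$ and $V_t=v_t+\hat\ell_t'\mathbf 1$, so that $U_t+V_t\ge\mathbf 1$. For distinct $j,j'\in\mathcal N_i$, (7) and the identity $\hat\ell_t=\ell_t+2\varepsilon\hat\ell_{t+1}$ give

$$
U_t(i)\ge\varepsilon U_{t+1}(j)+\varepsilon U_{t+1}(j')+(1-2\varepsilon)\min_{\mathcal N_i}u_{t+1}. \tag{9}
$$

Iterating along a shortest path, and waiting at its end if necessary, yields

$$
U_t(i)\ge\varepsilon^kU_{t+k}(y)\qquad\text{if }d(i,y)\le k . \tag{10}
$$

For an edge $i\to j$, repeated use of (9) with $j'=i$ gives $U_t(i)\ge\sum_{n\ge0}\varepsilon^{n+1}U_{t+1+n}(j)$. Composing $m-1$ such inequalities gives

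$$
U_t(i)\ge\varepsilon^{m-1}\sum_{n\ge0}q_nU_{t+m-1+n}(y)\qquad\text{if }d(i,y)=m-1, \tag{11}
$$

where $q_n=\binom{n+m-2}{n}\varepsilon^n$. These coefficients satisfy

$$
q_0=1,\qquad \sigma:=\sum_nq_n=(1-\varepsilon)^{-(m-1)}=1+O(\eta),\qquad \sum_nnq_n=O(\eta).
$$

Inequalities (9)–(11) also hold for $V$ and $v$. Any two balls of radius $m$ meet, so (10) implies

$$
U_t(i)+V_t(j)\ge\varepsilon^m\qquad\text{for all }i,j. \tag{12}
$$

*Step 2: the tracked pair.* Let $a_0,b_0$ be zeros of $u_0,v_0$. Given $(a_t,b_t)$, let $a_{t+1}^*$ minimize $u_{t+1}$ on $\mathcal N_{a_t}$, and let $b_{t+1}^*$ minimize $v_{t+1}$ on $\mathcal N_{b_t}$. Put

$$
h_{t+1}^*=u_{t+1}(a_{t+1}^*)+v_{t+1}(b_{t+1}^*).
$$

If $h_{t+1}^*\le\omega/8$, take these nodes as $(a_{t+1},b_{t+1})$. Otherwise *reset* the pair to zeros of $u_{t+1}$ and $v_{t+1}$. Thus $h_t:=u_t(a_t)+v_t(b_t)\le\omega/8$ for all $t$.

The *value* of a cell $(a',b')$ of $(a_t,b_t)$ is $\varepsilon[U_{t+1}(a')+V_{t+1}(b')]$. Let $Y_t$ be the largest total value of two disjoint cells. By (9),

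$$
h_t+\hat e_t\ge Y_t+(1-2\varepsilon)h_{t+1}^* .
$$

The last term is at least $h_{t+1}-\varepsilon\omega/4$. At a reset it is at least $\omega/9=h_{t+1}+\omega/9$. Let $R$ be the number of resets up to time $T$. Summing and using $h_0=0$, we obtain

$$
\sum_{t<T}\hat e_t\ge\sum_{t<T}Y_t+\frac{R\omega}{9}-\frac{T\varepsilon\omega}{4}. \tag{13}
$$

*Step 3: the induction hypothesis.* Assume that

$$
\varphi_t\le N\omega\qquad\text{for all }t<T. \tag{14}
$$

This holds for $T=1$. Let $t<T$, $k\le N$ and $\Phi=\Phi(t+k,t)$. Iterating (7) and using $u_{t+k}+v_{t+k}=\mathbf 1$ gives, for any $a$ and $b$,

$$
\sum_j\min(\Phi_{ja},\Phi_{jb})\le u_t(a)+v_t(b)+\sum_{s=t}^{t+k-1}e_s .
$$

The last sum is at most $\varphi_t+kg\le3N\omega$. So $(a,b)$ is separated at time $t$ whenever $u_t(a)\le2N\omega$ and $v_t(b)\le2N\omega$.

These bounds hold for $a_t$ and $b_t$. They also hold for $a_t^*$ and $b_t^*$, since

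$$
h_t^*\le h_{t-1}+e_{t-1}\le\omega/8+\varphi_{t-1}+g\le2N\omega .
$$

Hence all tracked pairs before time $T$ are far, and Lemma 4 gives

$$
M=O(N+R+X). \tag{15}
$$

*Step 4: contraction while the pair is constant.* Divide $[0,T)$ into the $M+1$ maximal intervals on which the pair is constant. Let $I$ be one of them, with pair $(a,b)$. Say that *$a$ reaches $b$* if $B(a,m)$ meets $B(b,m-1)$.

Suppose that $a$ reaches $b$, and let $y$ be a common node of these balls. Since the pair is far, $d(a,y)=m$. Let $a'$ follow $a$ on a shortest path to $y$. By (11) and (10),

$$
\varepsilon U_{t+1}(a')\ge\sum_{n\ge0}q_n\,\varepsilon^mU_{t+m+n}(y),
$$

$$
\varepsilon^mU_{t+m+n}(y)\ge\varepsilon^m\bigl(1-V_{t+m+n}(y)\bigr)\ge\varepsilon^m-\varepsilon V_{t+1+n}(b).
$$

For $t\in I$, use the second bound for $n=0$ and for those $n\ge1$ with $t+1+n\in I$. Discard the other terms, which are nonnegative. Since $V_s(b)\le\omega+\hat e_s$ for $s\in I$, the cell $(a',b)$ has value at least

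$$
\varepsilon^m+\sum_{n\ge1:\ t+1+n\in I}q_n\bigl[\varepsilon^m-\varepsilon(\omega+\hat e_{t+1+n})\bigr].
$$

Each $n\ge1$ occurs for at least $|I|-n-1$ values of $t$. So the value of this cell, summed over $t\in I$, is at least

$$
S_I:=\varepsilon^m\Bigl(\sigma|I|-\sum_{n\ge1}(n+1)q_n\Bigr)-\varepsilon(\sigma-1)\sum_{s\in I}(\omega+\hat e_s).
$$

If $b$ reaches $a$, the symmetric statement holds for a cell $(a,b')$ with $b'\ne b$. There are three cases.

*Case I: each node reaches the other.* The cells $(a',b)$ and $(a,b')$ are disjoint, so $\sum_{t\in I}Y_t\ge2S_I$. For even $N$ this case always occurs, because $m+(m+1)>N$. For odd $N$ it occurs exactly when the pair is not split.

*Case II: exactly one reaches the other, say $a$ reaches $b$.* Use $(a',b)$ together with $(a,b'')$, where $b''$ is any out-neighbor of $b$. By (12), $\sum_{t\in I}Y_t\ge S_I+\varepsilon^{m+1}|I|$.

*Case III: neither reaches the other.* A node $y\in B(a,m)\cap B(b,m)$ is then at distance exactly $m$ from both. Let $a',b'$ follow $a,b$ on shortest paths to $y$. Applying (11) to both $U$ and $V$ shows that $(a',b')$ has value at least $\sigma\varepsilon^m$. By (12), the disjoint cell $(a,b)$ has value at least $\varepsilon^{m+1}$. So the bound of Case II holds again.

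Summing over the intervals, and using $2\sigma\ge\sigma+\varepsilon+1/2$ when $N$ is odd, gives

$$
\sum_{t<T}Y_t\ge\omega\Bigl[\bigl(\sigma+(2-\theta)\varepsilon\bigr)T+\frac X2-O(\eta)(M+1)\Bigr]-O(\eta\varepsilon)\sum_{t<T}(\omega+\hat e_t). \tag{16}
$$

By (8), the last sum is $O(T\omega)$.

*Step 5: comparison with the ring.* By (6),

$$
\frac{g}{1-2\varepsilon}\le\frac{\omega\sigma(1-\varepsilon)}{(1+\theta\varepsilon)(1-2\varepsilon)}
=\omega\bigl[\sigma+(1-\theta)\varepsilon+O(\eta\varepsilon)\bigr].
$$

Combining this with (8), (13) and (16) yields

$$
\frac{\varphi_T}{\omega}+\Bigl(\frac34-O(\eta)\Bigr)\varepsilon T+\frac X2+\frac R9\le O(\eta)(M+1).
$$

Now insert (15). If $c$ is small enough, the terms in $X$ and $R$ on the right are absorbed by those on the left, and

$$
\frac{\varphi_T}{\omega}+\frac{\varepsilon T}{2}\le N .
$$

In particular, (14) extends to $T+1$. By induction the last inequality holds for every $T$. This contradicts $\varphi_T\ge0$ once $T>2N/\varepsilon$. ∎

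**Remark 2.** Like Theorem 1 of [1], these results concern every permitted realization of the weights. For a particular probability distribution of the weights, the almost sure rate may be much faster.

## IV. Extension to Switching Graphs

Theorem 1 allows the graph to change at every step. In this section we show how close it is to optimal in that setting.

**Theorem 4.** In each of the following cases, there is an execution of Algorithm 1 on a sequence of strongly connected graphs, with admissible weights, such that $E(t)\ge C'\mu^t$ for some $C'>0$.

(a) $N$ is odd, $\varepsilon\le1/N$, and $\mu=\bar\gamma_N$.

(b) $\varepsilon\le1/4$, and $\mu$ is some positive number with $1-\mu\le e^{8\varepsilon}\omega$.

*Proof:* Divide the nodes into two groups of size $m$, with one extra *hub* when $N$ is odd. The nodes of each group carry labels $1,\dots,m$. At each step, label $i+1$ becomes $i$, and label $1$ becomes $m$. Given $H\in\mathbb R^m$, let $\mathbf f_t$ equal $H_i$ at label $i$ in the first group, $-H_i$ at label $i$ in the second, and $0$ at the hub. Within a group, write $[i]$ for the node whose label at time $t+1$ is $i$.

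(a) For $i<m$, node $[i]$ keeps $\varepsilon$ and sends $1-\varepsilon$ to $[m]$. Node $[m]$ keeps $1-\varepsilon$ and sends $\varepsilon$ to the hub. The hub gives weight $1/N$ to every node. This graph is strongly connected and the weights are admissible. With $H_i=\bar F_{m-i}$, system (4) says that $P_t^T\mathbf f_{t+1}=\bar\gamma_N\mathbf f_t$. Apply Lemma 1(b).

(b) For $i<m$, node $[i]$ keeps $\varepsilon$, sends $\varepsilon$ to each $[j]$ with $j\in\{2i,2i+1\}$ and $j<m$, and sends the rest to $[m]$. The remaining weights depend on parity:

- For even $N$, node $[m]$ sends $\varepsilon$ to node $[1]$ of each group and keeps the rest.
- For odd $N$, node $[m]$ sends $\varepsilon$ to the hub and keeps the rest. The hub gives weight $1/3$ to itself and to each of the two nodes $[1]$.

The weights are admissible. The binary tree on $[1],\dots,[m-1]$ makes the graph strongly connected.

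The vector $P_t^T\mathbf f_{t+1}$ has the form of $\mathbf f_t$ with $H$ replaced by $AH$. Here $A$ is a nonnegative matrix, independent of $t$, and $(AH)_1=(1-\theta\varepsilon)H_m$. Define

$$
W_1=\theta\varepsilon,\qquad W_{i+1}=\varepsilon\bigl(1+2(2\varepsilon)^i\bigr)W_i .
$$

Then $W_{i+1}\le2\varepsilon W_i$. It follows that $W_{2i}+W_{2i+1}\le2(2\varepsilon)^iW_i$, and hence

$$
\varepsilon(W_i+W_{2i}+W_{2i+1})\le W_{i+1}.
$$

Take $H_m=1$ and $H_i=1-W_i$ for $i<m$. Then $(AH)_i\ge1-W_i$ for all $i\le m$, so $AH\ge(1-W_m)H$. The spectral radius $\mu$ of $A$ is therefore at least $1-W_m>0$. Moreover,

$$
W_m\le\omega\exp\Bigl(\frac{4\varepsilon}{1-2\varepsilon}\Bigr)\le e^{8\varepsilon}\omega .
$$

Apply Lemma 1(b), taking for $H$ a nonnegative eigenvector of $A$ for $\mu$. ∎

By (5), the gap in Theorem 1 is thus optimal for switching graphs up to a factor $1+O(\varepsilon)$ when $\varepsilon\le1/4$, uniformly in $N$.

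## V. Numerical Comparison

The simulations in [1] use $N=5$ and $\varepsilon=0.01$. For these values Theorem 3 applies, and (3) reduces to $\gamma^2=(1-\varepsilon)(\gamma+\varepsilon)$. The table lists the gaps guaranteed over all strongly connected graphs with five nodes.

| Bound | Gap $1-\gamma$ |
|---|---|
| Gao and Wang [1] | $2.5\times10^{-9}$ |
| Angeli and Bliman [5], depth $4$ | $9.9\times10^{-9}$ |
| Scrambling argument | $5.0\times10^{-5}$ |
| Theorem 3 (optimal) | $9.9\times10^{-5}$ |

In general, as $N\varepsilon\to0$, the optimal gap is asymptotic to $\theta\varepsilon^m$. It exceeds the gap of [1] by a factor asymptotic to $\theta(N-1)\varepsilon^{-(N-1-m)}$, and the scrambling gap by a factor asymptotic to $\theta m$.

## VI. Conclusions

We determined the optimal worst-case rate of Gao and Wang's algorithm on fixed strongly connected graphs for $N\in\{4,5\}$, and for $N\ge6$ with $\varepsilon\le c/N$. It is attained by a travelling wave of weights on the directed ring. For every $\varepsilon\le1/N$, the optimal gap is determined to within a factor of $2$. Whether the ring is the slowest fixed graph for every $\varepsilon<1/2$ remains open.

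## Appendix

*Proof of Lemma 2:* Put $g=1-\gamma_N$ and $G_k=1-F_k$. Then $G_0=0$, $G_m=1$, and (3) becomes

$$
G_1=\frac{g}{\theta\varepsilon},\qquad
\varepsilon(G_{k+1}-G_k)=(1-\varepsilon)(G_k-G_{k-1})+gF_k .
$$

So $G$ is increasing and $F$ is decreasing. Let $r=\varepsilon/(1-\varepsilon)$. Summing over $k=1,\dots,n$ gives

$$
G_{n+1}=\frac{G_n}{r}+\frac{g}{\theta\varepsilon}\Bigl(1+\theta\sum_{j=1}^nF_j\Bigr),\qquad 0\le n\le m-1 .
$$

Since $G_m=1$, it follows that

$$
\frac{\theta\varepsilon r^{m-1}}{g}=\sum_{n=0}^{m-1}r^n\Bigl(1+\theta\sum_{j=1}^nF_j\Bigr). \tag{17}
$$

The right side is at least $1+r=1/(1-\varepsilon)$. This proves the last inequality of (5).

Let $m\ge3$ and $\varepsilon\le1/3$, so that $r\le1/2$. By (17), $F_1=1-g/(\theta\varepsilon)\ge1-r^2$. Since $(1+r)(1-r^2)\ge1$, the right side of (17) is at least

$$
1+(r+r^2)(1+\theta F_1)\ge1+(1+\theta)r=\frac{1+\theta\varepsilon}{1-\varepsilon}.
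$$

This proves (6).

In (4), the first line gives $\bar F_0>\bar F_1$, and $\bar F_{m-1}>\bar F_m=0$. For $1\le k\le m-2$,

$$
\bar\gamma_N(\bar F_k-\bar F_{k+1})=\varepsilon(\bar F_{k+1}-\bar F_{k+2}).
$$

Hence $\bar F$ is decreasing. Because $F_{k-1}\le F_0$, the matrix of (4) maps $F$ to a vector that is at least $\gamma_NF$. Thus $\bar\gamma_N\ge\gamma_N$.

Finally, put $\bar g=1-\bar\gamma_N$ and $\bar G_k=1-\bar F_k$. For $1\le k\le m-1$ we have $\varepsilon\bar G_{k+1}=\bar\gamma_N\bar G_k+\bar g\le\bar G_k+\bar g$, and so

$$
\bar G_k+\frac{\bar g}{1-\varepsilon}\ge\varepsilon\Bigl(\bar G_{k+1}+\frac{\bar g}{1-\varepsilon}\Bigr).
$$

With $\bar G_1=\bar g/(\theta\varepsilon)$ and $\bar G_m=1$, this gives $\bar g/(\theta\varepsilon)+\bar g/(1-\varepsilon)\ge\varepsilon^{m-1}$. The first inequality of (5) follows. ∎

*Proof of Lemma 3:* We select a good starting time, as in the lemma of Pliss [15], and pass to a limit.

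Let $n\ge1$ and $L=2n^2$. Since $\tau_L\ge\gamma_N^L$, there are admissible $P_0,\dots,P_{L-1}$ and a vector $\xi_L\in\{0,1\}^N$ with the following property. If $\xi_t=P_t^T\xi_{t+1}$ and $D_t=\max\xi_t-\min\xi_t$, then $D_L=1$ and $D_0\ge\gamma_N^L$. Define

$$
u_t=\frac{\xi_t-(\min\xi_t)\mathbf 1}{D_t},\qquad v_t=\mathbf 1-u_t,
$$

$$
\ell_t=\frac{\min\xi_t-\min\xi_{t+1}}{D_{t+1}},\qquad
\ell_t'=\frac{\max\xi_{t+1}-\max\xi_t}{D_{t+1}} .
$$

Then $\ell_t,\ell_t'\ge0$ and $e_t=1-D_t/D_{t+1}$. Also $P_t^Tu_{t+1}=(1-e_t)u_t+\ell_t\mathbf 1$, and similarly for $v$. So the first two lines of (7) hold.

Since $\prod_{t<L}(1-e_t)\ge\gamma_N^L$, the arithmetic–geometric mean inequality gives $\sum_{t<L}e_t\le Lg$. Put $Q(t)=\sum_{s<t}(e_s-g-1/n)$, and let $t_0$ maximize $Q$ on $[0,L]$. We have $Q(t_0)\ge0$ and $Q(L)\le-2n$, while every increment of $Q$ is at least $-2$. Hence $L-t_0\ge n$.

After shifting $t_0$ to $0$, we have $\sum_{s<t}e_s\le t(g+1/n)$ for all $t\le n$. All the variables lie in compact sets. A diagonal subsequence as $n\to\infty$ gives (7). ∎

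*Proof of Lemma 4:* Regard $a_t$ and $b_t$ as two tokens. Call a change of the pair at time $t$ *free* if $(a_t,b_t)=(a_t^*,b_t^*)$ and both the old and the new pair are split. The number $M'$ of other changes is at most $R+2X$. A *run* is a maximal sequence of successive changes that are all free. There are at most $M'+1$ runs, so the lemma holds whenever every run has $O(1)$ changes.

**Part 1: split pairs.** Fix one choice of $p,q$ for each split pair $(a,b)$. The two balls have at least $p$ and $q$ nodes, and $p+q=N$. So they have exactly these sizes and partition $\mathcal V$. We call them the *parts* of $a$ and $b$.

Each part has exactly one node at each distance from its token, and these nodes form a path. Every node of the path except the last has edges only to its successor and to earlier nodes. In particular, $a$ and $b$ are bare.

Suppose that a free change moves a token from $a$ to its unique out-neighbor $a^+$. Then $a$ cannot lie in the new part of $a^+$. If it lay there at distance $k$, no edge would leave the proper subset $B(a^+,k)$. So $a$ lies in the other new part. It is the last node of that part, because its edge leaves the part.

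We claim that a run with two changes forces a Hamiltonian cycle. If both tokens move in one change, the last node of each new part points to the first node of the other, which gives such a cycle.

If only one token moves, the part of the other token gains the vacated node. Its size must then grow from $m$ to $m+1$. Hence the same token cannot move alone twice in a row. Suppose that $a$ moves alone and then $b$ moves alone. After the first change, the two parts form a Hamiltonian path that starts at $b$ and uses the edge $a\to a^+$. The second change appends $b$ to the part of $a^+$, which closes the path. This proves the claim.

So if $\mathcal G$ has no Hamiltonian cycle, every run has at most one change and we are done.

**Part 2: Hamiltonian graphs with short runs.** Identify $\mathcal V$ with $\mathbb Z_N$ along a Hamiltonian cycle. Far pairs have circular distance exactly $m$. The parts of a split pair are arcs, and a free change advances each token by $0$ or $1$.

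Every edge outside the cycle is a *chord* $i\to i-L$, with *tail* $i$ and *length* $L\in[1,N-2]$. At least one chord exists, since $\mathcal G$ is not the ring. During a run the tokens occupy bare nodes, so they never reach a tail. A run therefore has fewer than $2N$ changes. We may thus assume $N>N_0$, where $N_0\ge16$ is an absolute constant fixed in Part 3.

Suppose that some chord has length at least $m$. In a split pair, a node that is not last in its part has at most $m-1$ predecessors in that part. So the tail $i$ of this chord is always last, and a token occupies $i+1$. There are then at most four ordered split pairs. Four successive free changes would visit five distinct pairs, so every run has at most three changes.

From now on, all chords have length at most $m-1$.

**Part 3: a node that lies in no separated pair.** Suppose that $d(z,z-2)\le m-1$. A node at circular distance $m$ from $z$ is $z-m$ or $z-(N-m)$, and both are within distance $m-1$ of $z-2$. So $z$ lies in no far pair, and hence in no separated pair. This applies to the tail of every chord of length at least $2$. It also applies to $z$ when $z$ and $z-1$ are both tails of chords of length $1$.

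In the remaining case, all chords have length $1$, and at least one of any two consecutive nodes is bare. Let $0\to-1$ be a chord, so that $-1$ is bare. We show that $z=0$ lies in no separated pair. Suppose that $(a,0)$ is separated at time $t$. Then $a$ lies $n$ steps behind $-1$ on the cycle, where $n\in\{m-1,m\}$.

Consider the Markov chain with transition matrices $P_t,P_{t+1},\dots$. Realize each step by an independent coin that, with probability $\varepsilon$, *forces* the move $i\to i+1$. At a bare node, an unforced step advances the chain by $0$ or $1$.

Start the chain at $a$ and run it for $m+2$ steps. Consider the event that exactly two steps are unforced, both taken at bare nodes, one among the first $\lfloor m/2\rfloor$ steps and one among the next $\lfloor m/2\rfloor$. There are at least $\lfloor m/4\rfloor$ choices for the first time. Given its outcome, there are at least $\lfloor m/4\rfloor$ choices for the second. So the event has probability at least $\lfloor m/4\rfloor^2(1-\varepsilon)^2\varepsilon^m$.

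On this event the chain is at $-1$ after $n$, $n+1$ or $n+2$ steps. Hence, for some $k\le m+2$, the matrix $\Phi=\Phi(t+k,t)$ satisfies

$$
\Phi_{-1,a}\ge\tfrac1{12}\lfloor m/4\rfloor^2\varepsilon^m .
$$

Now start the chain at $0$. From either node of $\{-1,0\}$ it moves to $-1$ with probability at least $\varepsilon$. From $-1$ it surely stays in $\{-1,0\}$, so it is back at $-1$ two steps later with probability at least $\varepsilon$. Since $m\ge8$ and $\varepsilon<1/N$,

$$
\Phi_{-1,0}\ge\varepsilon^{k/2+1}\ge\varepsilon^{m-2}\ge N^2\varepsilon^m .
$$

Choose $N_0$ so that both lower bounds exceed $14N\varepsilon^m\ge7N\omega$ for all $N>N_0$. This contradicts separation.

**Part 4: counting.** Let $z$ lie in no separated pair, and number the other nodes $1,\dots,N-1$ along the cycle, starting after $z$. None of $a_{t-1},a_t^*,a_t$ equals $z$.

By Part 3, $a_{t-1}$ is not the tail of a chord of length at least $2$. So $a_t^*$ is within one position of $a_{t-1}$ on the cycle. Both $a_t^*$ and $a_t$ have circular distance $m$ from $b_t$, so they are also within one position of each other. Neither move can cross $z$. The same statements hold for the other token.

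The sum of the two token numbers therefore rises by at least $1$ at each free change and falls by at most $4$ at every other change. It always lies between $2$ and $2N$. Hence there are at most $2N+4M'$ free changes, and

$$
M\le2N+5M'=O(N+R+X).\qquad∎
$$

## References

[1] H. Gao and Y. Wang, "Dynamics based privacy protection for average consensus on directed graphs," arXiv:1812.02255, 2018.

[2] H. Gao and Y. Wang, "Algorithm-level confidentiality for average consensus on time-varying directed graphs," *IEEE Trans. Netw. Sci. Eng.*, 2022; arXiv:2201.00293.

[3] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[4] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] D. Angeli and P.-A. Bliman, "Tight estimates for convergence of some non-stationary consensus algorithms," *Syst. Control Lett.*, vol. 57, 2008; arXiv:0706.0630.

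[6] J. Hajnal, "Weak ergodicity in non-homogeneous Markov chains," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 233–246, 1958.

[7] M. Akelbek and S. Kirkland, "Coefficients of ergodicity and the scrambling index," *Linear Algebra Appl.*, vol. 430, pp. 1111–1130, 2009.

[8] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011; see also arXiv:1802.01207.

[9] R. Ofir and A. S. Morse, "On determining the convergence rate of an infinite product of stochastic matrices," arXiv:2607.03623, 2026.

[10] S. Coles and R. Pavlov, "Spectral gaps and mixing rates of primitive matrices," arXiv:2611.10951, 2026.

[11] B. Gerencsér and M. Kornyik, "On convergence rate bounds for Markovian push-sum algorithms," arXiv:2611.30824, 2026.

[12] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed. Springer, 1981.

[13] L. Saloff-Coste and J. Zúñiga, "Time inhomogeneous Markov chains with wave-like behavior," arXiv:1011.1799, 2010.

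[14] L. Saloff-Coste and J. Zúñiga, "Merging and stability for time inhomogeneous finite Markov chains," arXiv:1004.2296, 2010.

[15] V. A. Pliss, "On a conjecture of Smale," *Differ. Uravn.*, vol. 8, 1972.
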